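# The Price of Spatial Interaction in Vision Backbones: A Variational Route to Pooling

Claude

*Autonomous unpublished manuscript*

**Abstract**—A 1×1 convolution commutes with every smooth deformation of the image plane, but it sees a single point. A local token mixer sees further and pays with an equivariance error. This paper asks for the least error per unit of spatial interaction, and for the mixers that achieve it. We work in the uniform norm. For linear mixers under area-preserving deformations, the price is exactly $4/\pi$, and the minimizers are precisely the isotropic pooling operators, up to a scalar and a 1×1 term. For networks that begin with linear filtering, whatever nonlinear layers follow, the price under all deformations is exactly $4-2\sqrt2$. For such networks, stability to deformations therefore implies stability to additive perturbations. One pointwise nonlinearity placed before the first filter removes this barrier, and the remaining trade-off follows a sharp logarithmic law. These results characterize pooling variationally and show that the order of the first two operations has an effect that depth cannot reproduce.

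**Index Terms**—Equivariance, deformation stability, pooling, moment invariants, MetaFormer.

## 1 Introduction

A MetaFormer alternates channel mixing with token mixing [2]. Qi et al. [1] explain this division through a *probe*: a continuous local linear operator on scalar channels that commutes with all compactly supported diffeomorphisms must be a 1×1 convolution. Such an operator has no *spatial interaction*, so a separate token mixer is needed. They build it from magnitudes of local polar moments. The probe thus determines one half of the architecture, while the other half is chosen by hand.

### 1.1 The Probe as a Selection Principle

Every spatial filter fails the probe, but filters fail by different amounts. Dividing the equivariance error of a mixer by its spatial interaction gives a dimensionless number, which we call its *price*. Minimizing the price lets the probe select the token mixer too.

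### 1.2 State of the Art and Motivation

**Exact classification** identifies operators with zero error [1], [3], [4]. It does not compare operators with positive error.

**Stability analysis** bounds the error of given architectures from above [5]–[9], or locates regularity thresholds for them [10], [11]. To our knowledge, it has produced neither optimal constants over a whole class of architectures nor a description of the optimal filters.

**Motivation.** Two questions remain: 1) Which linear token mixer is cheapest? 2) How far can nonlinearity and depth lower the price?

### 1.3 Main Ideas and Contributions

The argument has three steps.

1) Averaging over shears reduces the linear problem to a Hardy inequality. A flux estimate shows that, for a disc, no area-preserving deformation is worse than a shear.
2) A fine periodic deformation converts a texture that no fixed filter detects into any prescribed perturbation. A Jacobian identity gives the best conversion rate.
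3) A pointwise nonlinearity detects this texture before it is averaged away.

The contributions, summarized in Table 1, are as follows.

- **Optimal linear mixer.** We find the sharp constant $4/\pi$ and all minimizers (Theorem 1).
- **Depth-independent barrier.** We find the sharp constant $4-2\sqrt2$ for networks that filter first (Theorem 2).
- **Ordering principle.** We show that mixing channels first removes the barrier, at an optimal logarithmic rate (Theorem 3).

TABLE 1. Infimum of the Price over Each Class.

| Class | Area-preserving deformations | All deformations |
|---|---|---|
| Linear | $4/\pi\approx1.273$ | in $[4/\pi,\sqrt2]$ |
| Filter-first, any depth | $0$ | $4-2\sqrt2\approx1.172$ |
| Pointwise nonlinearity first | $0$ | $0$ |

Five entries are exact. We do not determine the sixth.

## 2 Related Work

### 2.1 Operators Commuting with Diffeomorphisms

Extending Bruna [3], Sergeant-Perthuis et al. [4] show that Lipschitz operators on $L^p$, $p<\infty$, that commute with diffeomorphisms are pointwise. They note that the global supremum is a counterexample for $p=\infty$, and they raise the question of approximate commutation. The probe, the qualitative notion of spatial interaction, and the moment architecture studied here come from [1].

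### 2.2 Deformation Stability and Pooling

Commutator bounds for multiscale networks go back to Mallat [5], with later developments in [6]–[8]. The decoupling method of [9] derives deformation bounds from additive stability on regular signals. Corollary 2 runs in the opposite direction. Nicola and Trapasso [10] use fine-scale deformations that move energy between frequency bands, a mechanism related to our second step. Ruderman et al. [12] study the role of pooling and filter smoothness empirically. Power-mean pooling [13] and local histograms [14] are existing constructions that apply a nonlinearity before averaging.

### 2.3 Transport Commutators and Microstructure

For a linear filter, our error is the commutator of DiPerna and Lions [15]. Alberti's lemma [16] shows that a kernel adapted to *one* traceless matrix can make it arbitrarily small. That no kernel does so for all shears is, qualitatively, the fact behind relative property (T) for $\mathrm{SL}_2(\mathbb R)\ltimes\mathbb R^2$ [17]. We also borrow laminates and null Lagrangians from the calculus of variations [18], multiscale affine approximation from Dorronsoro [19], and a two-point estimate of the kind used by Wells [20]. The forms we need are proved below.

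## 3 Foundations

### 3.1 Notations

- $B_r$: the open disc of radius $r$ about the origin of $\mathbb R^2\cong\mathbb C$.
- $\mathcal D_N=C_c^\infty(\mathbb R^2,\mathbb R^N)$: feature maps, with action $g\cdot F=F\circ g^{-1}$.
- $\|F\|$: the supremum over positions and channels. Channel vectors carry the maximum norm, spatial vectors the Euclidean norm, and Jacobians the operator norm.
- $\mathcal S$: an *operator*, meaning any map from $\mathcal D_N$ to bounded $\mathbb R^{N'}$-valued functions on $\mathbb R^2$.
- $(K\star f)(x)=\int K(y)f(x+y)\,dy$: a linear filter.
- *Pooling kernel*: a radial probability density that is nonincreasing in the radius, such as a normalized disc or a Gaussian.

### 3.2 Defect and Interaction

A *deformation* is the flow $(g_t)_{0\le t\le t_1}$ of a smooth time-dependent vector field $v_t$ supported in a fixed compact set. Its *length* is $\ell=\int_0^{t_1}\|Dv_t\|_\infty\,dt$. It is *area-preserving* if $\operatorname{div}v_t=0$.

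**Definition 1** (Defect). *The defect $\delta_{\rm all}(\mathcal S)$ is the least $C\in[0,\infty]$ such that*
$$\|\mathcal S(g_{t_1}\cdot F)-g_{t_1}\cdot\mathcal SF\|\le C\,\ell\,\|F\| \tag{1}$$
*for all $F$ and all deformations. Restricting to area-preserving deformations defines $\delta_{\rm area}(\mathcal S)\le\delta_{\rm all}(\mathcal S)$.*

**Definition 2** (Interaction). *The interaction $\iota(\mathcal S)$ is the least $C\in[0,\infty]$ such that*
$$|\mathcal SF(x)-\mathcal SG(x)|\le C\|F-G\|\qquad\text{whenever }F(x)=G(x). \tag{2}$$

Thus $\iota(\mathcal S)>0$ exactly when $\mathcal S$ has nontrivial spatial interaction in the sense of [1, Definition 1]. When $0<\iota<\infty$, the *price* is the ratio of defect to interaction.

### 3.3 Moment Magnitudes

The token mixers of [1] are built from $\mathcal M^\lambda f=|\overline{V_\lambda}\star f|$, where $\lambda=(n,m,w)$ and
$$V_\lambda(re^{\mathrm i\theta})=w^{-2}R_n(r/w)\,e^{\mathrm im\theta}\,\mathbf 1_{r\le w}.$$
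We take $R_n$ real and continuous on $[0,1]$, with finitely many zeros. This covers the Zernike basis and the polar cosine basis used in [1].

## 4 A Variational Route to Pooling

### 4.1 The Linear Problem: Why Isotropic Pooling Is Optimal

**Theorem 1** (Optimal linear token mixers). *Let $\mathcal T$ be linear and bounded for $\|\cdot\|$. Then*
$$\delta_{\rm area}(\mathcal T)\ \ge\ \frac4\pi\min_{\mathbf W}\|\mathcal T-\mathbf W\|\ \ge\ \frac4\pi\,\iota(\mathcal T), \tag{3}$$
*where $\mathbf W$ ranges over shared 1×1 convolutions. For $N=N'=1$, the equality $\delta_{\rm area}(\mathcal T)=\frac4\pi\iota(\mathcal T)$ holds if and only if*
$$\mathcal Tf=af+b\,K\star f \tag{4}$$
*for some $a,b\in\mathbb R$ and some pooling kernel $K$.*

*Proof sketch.* A finite defect forces weight sharing. Averaging over shears bounds the defect below by $\frac2\pi\int|y|\,d|DK|$, which is at least $\frac4\pi\|K\|_1$. Conversely, a divergence-free 1-Lipschitz field vanishing at the origin has absolute flux at most 4 through the unit circle (see Sec. B for the full proof). □

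- **Scope.** Neither locality nor translation equivariance is assumed, and dilations are not needed in the probe.
- **Vision-facing interpretation.** The choice $a=-1$, $b=1$ is the PoolFormer mixer [2] with a round window. A square window has price at least 2, because the field $(y_1,-y_2)$ has absolute flux 8 through the boundary of $[-1,1]^2$, whose area is 4.

Allowing compression raises the linear price by at most a modest factor.

**Proposition 1** (Linear mixers under the full probe). *For every $\varepsilon>0$, some smooth compactly supported probability density $K$ satisfies $\delta_{\rm all}(K\star\cdot)\le\sqrt2+\varepsilon$.*

The proof is in Sec. B.3.

### 4.2 The Front-End Barrier: Why Depth Is Insufficient

Write $F_n\rightharpoonup F$ if the $F_n$ are uniformly bounded, are supported in a common compact set, and satisfy $\int F_n\varphi\to\int F\varphi$ for every continuous $\varphi$.

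**Definition 3** (Filter-first operator). *An operator $\mathcal S$ is filter-first if $\mathcal SF_n(x)\to\mathcal SF(x)$ whenever $F_n\rightharpoonup F$ and $F_n(x)=F(x)$ for all $n$.*

If $K$ is a matrix of integrable kernels and $F_n\rightharpoonup F$, then $K\star F_n\to K\star F$ uniformly. This follows from equicontinuity when $K\in C_c$, and from density in general. Hence every network
$$\mathcal SF(x)=\Phi\big(F(x),\ \mathcal B(K\star F)(x)\big) \tag{5}$$
is filter-first, provided $\Phi$ is continuous and $\mathcal B$ is continuous under uniform convergence. The body $\mathcal B$ may have any depth, width, and receptive field.

**Theorem 2** (Exact price of filtering first).

(i) *Every filter-first operator satisfies*
$$\delta_{\rm all}(\mathcal S)\ge(4-2\sqrt2)\,\iota(\mathcal S). \tag{6}$$

(ii) *For every $\varepsilon>0$ there are finitely many kernels $K_i\in C_c^\infty$ and a Lipschitz function $\Phi$ such that $\mathcal Sf=\Phi(K_1\star f,\dots,K_n\star f)$ satisfies*
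$$\iota(\mathcal S)=1,\qquad\delta_{\rm all}(\mathcal S)\le4-2\sqrt2+\varepsilon,\qquad\delta_{\rm area}(\mathcal S)\le\varepsilon.$$

*Proof sketch.* Add a fine mean-zero texture whose bright squares cover half the plane. The filters cannot see it. Now stretch the rows and columns through the bright squares and compress the others. The local mean changes at rate $4-2\sqrt2$, which gives (i). For (ii), pool over positions, affine shapes, and many scales. At most scales the deformation is an affine map plus fine oscillation. Pooling absorbs the affine part, and no oscillation acts faster than the one just described (see Sec. C for the full proof). □

- **Scope.** Part (i) is a worst-case statement in the continuum. Its proof uses textures of arbitrarily high frequency and amplitude. The networks in (ii) certify sharpness and are not practical designs.
- **Vision-facing interpretation.** A nonlinear back-end can remove almost all sensitivity to area-preserving deformations. Under the full probe it beats every linear mixer, since $4-2\sqrt2<4/\pi$, but it cannot cross (6).

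### 4.3 The Emergence of Channel-First Design

Fix $0<r_0<r_1$ and $1<p<\infty$. Put $\Lambda=\log(r_1/r_0)$ and
$$\phi(y)=\min\Big\{1,\frac{\log_+(r_1/|y|)}{\Lambda}\Big\},\qquad K_p=\frac{\phi^p}{\int\phi^p},\qquad\mathcal P_pf=\big(K_p\star|f|^p\big)^{1/p}. \tag{7}$$
This is one pooling layer between two pointwise maps.

**Theorem 3** (Logarithmic law).

(i) *Suppose $\mathcal SF(0)$ depends only on $F|_{B_{r_1}}$ and $\delta_{\rm all}(\mathcal S)<\infty$. If $F$ vanishes on $B_{r_0}$, then*
$$|\mathcal SF(0)-\mathcal S0(0)|\le\Lambda\,\delta_{\rm all}(\mathcal S)\,\|F\|. \tag{8}$$

(ii) *The operator $\mathcal P_p$ has $\iota(\mathcal P_p)=1$ and*
$$\delta_{\rm all}(\mathcal P_p)\le\frac2p+\frac{e^{2\Lambda/p}}{\Lambda}.$$
*Moreover, the supremum of $\mathcal P_pf(0)$ over $f$ with $\|f\|\le1$ vanishing on $B_{r_0}$ tends to 1 as $p\to\infty$. Hence the factor $\Lambda$ in (8) is optimal.*

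The proof is in Sec. D. Taking $p=\Lambda\to\infty$ with $r_1$ fixed sends the price to zero within a fixed receptive field.

## 5 Consequences for the Geometric MetaFormer

### 5.1 Block

**Corollary 1** (Price of angular order). *Every moment magnitude satisfies $\delta_{\rm area}(\mathcal M^\lambda)\ge c_m\,\iota(\mathcal M^\lambda)$, where*
$$c_0=\frac4\pi,\qquad c_{\pm1}=\frac8{3\sqrt3},\qquad c_m=\frac{\pi(|m|+2)}8\quad(|m|\ge2).$$
*The value $4/\pi$ is attained when $m=0$ and $R_n$ is constant.*

The proof is in Sec. B.4. In the continuum, the order-$(0,0)$ anchor branch of [1] is therefore a cheapest branch, and every branch with $m\neq0$ costs strictly more.

### 5.2 Embedding

Every cascade of moment magnitudes and linear 1×1 convolutions has the form (5), in whatever order they are interleaved. So does every continuous backbone with a convolutional or patch embedding given by integrable kernels. All of them obey (6), whatever their later nonlinearities. Theorem 3 shows that a nonlinear pointwise embedding suffices to leave this class.

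### 5.3 Readout

**Corollary 2** (Deformation stability implies additive stability). *Let $\mathcal R:\mathcal D_N\to\mathbb R^{N'}$ be continuous under $\rightharpoonup$. Suppose $|\mathcal R(g_{t_1}\cdot F)-\mathcal R(F)|\le C\ell\|F\|$ for all $F$ and all deformations fixing the origin. Then, for all $F,G$,*
$$|\mathcal R(F)-\mathcal R(G)|\le\cos^2(\pi/8)\,C\,\|F-G\|.$$

The proof is in Sec. C.1.

## 6 Conclusion

Used quantitatively, the probe that selects 1×1 convolution as the channel mixer also selects isotropic pooling among linear token mixers. It further separates architectures by their first operation: filtering first costs at least $4-2\sqrt2$ at every depth, whereas a pointwise nonlinearity first can cost arbitrarily little.

These are continuum results, and we make no empirical claims. The exact linear price under the full probe remains open, as do the constants in higher dimensions and at finite resolution.

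## Appendix A: Auxiliary Setup

A *unit field* is a smooth $u:\mathbb R^2\to\mathbb R^2$ with $u(0)=0$ and $\|Du\|_\infty\le1$. It satisfies $|u(y)|\le|y|$. If it is divergence-free, then $u=\nabla^\perp\psi$ with $\|D^2\psi\|_\infty\le1$ and $|\psi(y)|\le|y|^2/2$.

For a planar map $U$ with Wirtinger derivatives $P=\partial U$ and $Q=\bar\partial U$, we use
$$|DU|=|P|+|Q|,\qquad\operatorname{div}U=2\operatorname{Re}P,$$
$$|P|^2-|Q|^2=\det DU=\partial_1(U_1\partial_2U_2)-\partial_2(U_1\partial_1U_2). \tag{A.1}$$

**Lemma A.1** (Cutoff). *For a unit field $u$ and $L,\eta>0$, there is a smooth compactly supported field $v$ with $v=u$ on $B_L$ and $\|Dv\|_\infty\le1+\eta$. If $u$ is divergence-free, $v$ can be chosen so too.*

*Proof.* Let $\chi_0:\mathbb R\to[0,1]$ be smooth, equal to 1 on $(-\infty,0]$ and to 0 on $[1,\infty)$. For small $\epsilon$, the function $\chi(y)=\chi_0(\epsilon\log(|y|/L))$ satisfies $|y||\nabla\chi|+|y|^2|D^2\chi|\le C\epsilon$. Take $v=\chi u$, or $v=\nabla^\perp(\chi\psi)$ in the divergence-free case. □

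**Lemma A.2** (Weight sharing). *If $\delta_{\rm area}(\mathcal S)<\infty$, then $\mathcal S$ commutes with translations.*

*Proof.* Let $\psi$ be linear with $\nabla^\perp\psi=a$, and let $\chi\in C_c^\infty$ equal 1 on $B_1$. The field $v=\nabla^\perp(\chi(\cdot/L)\psi)$ has $\|Dv\|_\infty=O(1/L)$. Given $F$ and $x$, its time-one flow is translation by $a$ on $\operatorname{supp}F\cup\{x\}$ for large $L$. Evaluate (1) at $x+a$ and let $L\to\infty$. □

**Lemma A.3** (Moving frame). *Let $\mathcal Sf(x)=s(f(x+\cdot))$, with $s$ Lipschitz for $\|\cdot\|$. Given a deformation, $f$, and $x$, put*
$$h_t(y)=(g_t\cdot f)(g_tx+y),\qquad u_t(y)=v_t(g_tx+y)-v_t(g_tx).$$
*Then $\|h_t\|=\|f\|$, $\partial_th_t=-u_t\cdot\nabla h_t$, and*
$$[\mathcal S(g_{t_1}\cdot f)-g_{t_1}\cdot\mathcal Sf](g_{t_1}x)=\int_0^{t_1}\frac d{dt}s(h_t)\,dt.$$

*Proof.* The equation for $h_t$ is the chain rule. The left side of the last identity is $s(h_{t_1})-s(h_0)$, and $t\mapsto s(h_t)$ is Lipschitz. □

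Each $u_t$ is $\|Dv_t\|_\infty$ times a unit field. To bound a defect by $C$, it therefore suffices to prove $|\dot s|\le C\|h\|$ at almost every time, with the normalization $\dot h=-u\cdot\nabla h$ for a unit field $u$. For $\delta_{\rm area}$, the field $u$ is divergence-free.

## Appendix B: Proofs for Linear Mixers and Moments

### B.1 Two Sharp Inequalities

We use two standard facts [21]. A distribution whose gradient is a Radon measure is a $BV_{\rm loc}$ function. For such a function, the coarea formula gives $|DK|=|DK_+|+|DK_-|$. Derivative measures below are taken on $\mathbb R^2\setminus\{0\}$.

**Lemma B.1** (Classical Hardy inequality). *If $K\in L^1\cap BV_{\rm loc}(\mathbb R^2\setminus\{0\})$, then $2\|K\|_1\le\int|y|\,d|DK|$. Equality forces $K$ to be a multiple of a pooling kernel.*

*Proof.* Assume the right side is finite, and first let $K\ge0$. Choose cutoffs $0\le\chi_n\le1$, compactly supported in the punctured plane, equal to 1 for $1/n\le|y|\le n$, and with $|y||\nabla\chi_n|\le C$. Dominated convergence in $\int K\operatorname{div}(\chi_ny)=-\int\chi_n\,y\cdot dDK$ gives
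$$2\int K=-\int y\cdot dDK\le\int|y|\,d|DK|.$$
Equality means $DK=-\frac y{|y|}|DK|$, so $K$ is radial and nonincreasing.

In general, apply this to $K_+$ and $K_-$. In the equality case both are radial and nonincreasing. They cannot both be positive near the origin, so one vanishes. □

**Lemma B.2** (Flux through a circle). *Every divergence-free unit field satisfies $\int_{\partial B_r}|u\cdot n|\le4r^2$, where $n$ is the unit normal.*

*Proof.* By scaling, take $r=1$. The integral is the total variation of $\theta\mapsto\psi(e^{\mathrm i\theta})$. The set where this function has nonzero derivative is a disjoint union of open arcs, on each of which it is monotone. Consider one such arc, with angle $\alpha$ and endpoints $x,y$. It suffices to show
$$|\psi(x)-\psi(y)|\le2\alpha/\pi,$$
because the angles sum to at most $2\pi$.

If $\alpha\ge\pi/2$, this follows from $|\psi|\le1/2$ on the circle.

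If $\alpha<\pi/2$, let $z$ be the intersection of the tangent lines at $x$ and $y$. Then $|z-x|=|z-y|=\tan(\alpha/2)$. The tangential derivative of $\psi$ vanishes at both endpoints, so Taylor's formula bounds both $|\psi(z)-\psi(x)|$ and $|\psi(z)-\psi(y)|$ by $\frac12\tan^2(\alpha/2)$. Finally, $\tan^2(\alpha/2)\le2\alpha/\pi$ on $[0,\pi/2]$ by convexity. □

### B.2 Proof of Theorem 1

The second inequality in (3) is immediate from (2). For the rest we may assume $\delta:=\delta_{\rm area}(\mathcal T)<\infty$. By Lemma A.2 and the Riesz representation theorem,
$$\mathcal TF(x)=\mathbf WF(x)+\int d\kappa(y)\,F(x+y),$$
where $\kappa=(\kappa_{ik})$ is a matrix of finite signed measures with no atom at 0. Testing with functions supported away from 0 gives
$$\iota(\mathcal T)=\|\mathcal T-\mathbf W\|=\max_i\sum_k\|\kappa_{ik}\|_{\rm TV}.$$

The shears $u_\alpha(y)=e^{\mathrm i\alpha}\bar y$ are divergence-free unit fields. Apply (1) at the origin to the flow of a cutoff of $u_\alpha$, differentiate at time zero, and let $\eta\to0$ in Lemma A.1. For each $i$,
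$$\Big|\sum_k\int u_\alpha\cdot\nabla F^{(k)}\,d\kappa_{ik}\Big|\le\delta\|F\|.$$
Hence the distributions $u_\alpha\cdot\nabla\kappa_{ik}$ are measures, and their total variations sum over $k$ to at most $\delta$.

Since $u_0$ and $u_{\pi/2}$ form a frame away from the origin, each $\kappa_{ik}$ has a density $K_{ik}\in L^1\cap BV_{\rm loc}(\mathbb R^2\setminus\{0\})$. For any unit vector $n$, the mean of $|u_\alpha(y)\cdot n|$ over $\alpha\in[0,2\pi]$ is $\frac2\pi|y|$. Averaging over $\alpha$ and applying Lemma B.1 yields
$$\delta\ge\frac2\pi\sum_k\int|y|\,d|DK_{ik}|\ge\frac4\pi\sum_k\|K_{ik}\|_1.$$
This proves (3). For one channel, equality forces equality in Lemma B.1, and hence (4).

Conversely, let $s(h)$ be the mean of $h$ over $B_r$. For a divergence-free unit field, Lemma B.2 gives
$$|\dot s|=\frac1{\pi r^2}\Big|\int_{\partial B_r}h\,u\cdot n\Big|\le\frac4\pi\|h\|.$$
By the layer-cake formula, a pooling kernel is a probability mixture of normalized discs, so it obeys the same bound. The term $af$ has no defect. Thus (4) has $\delta_{\rm area}\le4|b|/\pi$ and $\iota=|b|$. □

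### B.3 Proof of Proposition 1

Take $K(y)=\varphi(\log|y|)/|y|^2$, where $0\le\varphi\in C_c^\infty(\mathbb R)$ and $2\pi\int\varphi=1$. Dilating $\varphi$ makes $\epsilon=\|\varphi'\|_1$ arbitrarily small. By Lemma A.3, we must bound $\|\operatorname{div}(Ku)\|_1$ for unit fields $u$.

Write $y=e^\xi$ with $\xi=\tau+\mathrm i\theta$, and set
$$\zeta=u(y)/y=a+\mathrm ib,\qquad P=\partial_\xi\zeta,\qquad Q=\bar\partial_\xi\zeta,\qquad W=\zeta+P.$$
Then $|\zeta|\le1$, $|W|+|Q|=|Du|\le1$, and
$$\operatorname{div}(Ku)\,dy=(2\varphi\operatorname{Re}P+\varphi'a)\,d\tau\,d\theta.$$
Since $b^2\le1-a^2$, for either sign we have
$$|2\bar\zeta+\zeta\pm2\sqrt2|\le3\pm2\sqrt2a\le2+(1\pm\sqrt2a)^2.$$
Substituting $P=W-\zeta$ and using $|Q|\le1-|W|$ gives
$$\begin{aligned}2+|P|^2-|Q|^2-\operatorname{Re}(\zeta P)\mp2\sqrt2\operatorname{Re}P&\ge(1\pm\sqrt2a)^2+2|W|-|W|\,|2\bar\zeta+\zeta\pm2\sqrt2|\\&\ge(1-|W|)(1\pm\sqrt2a)^2\ge0.\end{aligned}$$
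By (A.1), both $|P|^2-|Q|^2$ and $\zeta P=\frac12\partial_\xi(\zeta^2)$ are divergences of uniformly bounded fields that are periodic in $\theta$. Their integrals against $\varphi\,d\tau\,d\theta$ are therefore $O(\epsilon)$. It follows that $\int2\varphi|\operatorname{Re}P|\le\sqrt2+O(\epsilon)$, uniformly in $u$. □

### B.4 Proof of Corollary 1

Let $R(r)=w^{-2}R_n(r/w)$ and $I=\int_0^w|R|\,r\,dr$. Then
$$\iota(\mathcal M^\lambda)\le I\sup_\gamma\int_0^{2\pi}|\cos(m\theta-\gamma)|\,d\theta,$$
which equals $2\pi I$ for $m=0$ and $4I$ otherwise.

Put $K=\operatorname{Re}V_\lambda$ and $u=(y_1,-y_2)=r\cos2\theta\,\partial_r-\sin2\theta\,\partial_\theta$. The flow of $u$ preserves functions that are even in $y_2$, and for these $\mathcal M^\lambda f(0)=|\int Kf|$. Lemma A.1 and a one-sided derivative in (1) give
$$\Big|\int K\,u\cdot\nabla f\Big|\le\delta_{\rm area}(\mathcal M^\lambda)\|f\|.$$
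The odd part of $f$ contributes nothing to the integral, so this holds for all $f$.

Take $f=f_1(r)f_2(\theta)$ with $|f_1|,|f_2|\le1$. The integral equals
$$\int_0^wRf_1'r^2\,dr\int f_2\cos m\theta\cos2\theta\,d\theta-\int_0^wRf_1r\,dr\int f_2'\cos m\theta\sin2\theta\,d\theta.$$
Choose $f_1\in C_c^\infty(0,\infty)$ equal to $\operatorname{sgn}R$ on $[0,w]$, except within $\epsilon$ of 0 and of the zeros of $R$, with $|f_1'|\le C/\epsilon$. As $\epsilon\to0$, the two radial integrals tend to $0$ and $I$. The supremum over $f_2$ gives $\delta_{\rm area}\ge I\,V_m$, where $V_m$ is the total variation of $\cos m\theta\sin2\theta$ on the circle.

Direct calculation gives $V_0=8$ and $V_{\pm1}=32/(3\sqrt3)$. For $|m|\ge2$, pairing the derivative with $\cos((|m|+2)\theta)$ gives $V_m\ge\pi(|m|+2)/2$. These are the stated bounds.

Finally, taking the modulus of a disc average does not increase its defect and leaves its interaction equal to 1. Theorem 1 then gives attainment. □

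## Appendix C: Proof of Theorem 2

Write $c_*=4-2\sqrt2$.

### C.1 The Lower Bound and Corollary 2

Put $b=1/\sqrt2$. Let $\psi'$ be 1-periodic, equal to $1$ on $[0,b)$ and to $-1$ on $[b,1)$. Let $\sigma$ be $\mathbb Z^2$-periodic, equal to $1$ on $[0,b)^2$ and to $-1$ on the rest of the unit square. Then $\sigma$ has mean zero, and
$$\gamma:=\int_{[0,1]^2}\sigma(z)\big(\psi'(z_1)+\psi'(z_2)\big)\,dz=2b^2+2(1-b)^2=c_*.$$
Fix $\eta\in(0,1)$ and mollify both functions. We may then assume they are smooth and bounded by 1, that $\sigma$ has mean zero, and that $\gamma\ge c_*-\eta$. Normalize $\psi(0)=0$. Let $a$ be the mean of $\psi'$, and let $\gamma'$ be the mean of $\sigma(z)\psi'(z_1)\psi'(z_2)$.

Assume $\delta:=\delta_{\rm all}(\mathcal S)<\infty$. By Lemma A.2 it suffices to verify (2) at $x=0$. Let $F(0)=G(0)$, put $H=G-F$, and let $B_L$ contain both supports.

The unit fields $u_n(y)=n^{-1}(\psi(ny_1),\psi(ny_2))$ converge uniformly to $ay$. Let $v_n$ be their cutoffs from Lemma A.1, and fix $t\in(0,1/2)$. The path $\mathrm{id}+t'v_n$, $0\le t'\le t$, is a deformation fixing the origin. Its length is at most
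$$\ell_t=\frac{(1+\eta)t}{1-(1+\eta)t}.$$
Call its endpoint $g_n$, and set
$$F_n(y)=F(y)+\frac1{\gamma t}\,\sigma(ny)H(y).$$
Then $F_n\rightharpoonup F$. For continuous $\varphi$, a change of variables and periodic averaging give
$$\begin{aligned}\int(g_n\cdot F_n)\varphi&=\int F_n(y)\,\varphi(g_ny)\,(1+t\psi'(ny_1))(1+t\psi'(ny_2))\,dy\\&\longrightarrow\int\big[(1+ta)^2F+(1+t\gamma'/\gamma)H\big](y)\,\varphi((1+ta)y)\,dy.\end{aligned}$$
Hence $g_n\cdot F_n\rightharpoonup G_t$, where
$$G_t(y)=\Big(F+\frac{1+t\gamma'/\gamma}{(1+ta)^2}H\Big)\Big(\frac y{1+ta}\Big).$$
All these feature maps take the value $F(0)$ at the origin. Applying (1) to $F_n$ and passing to the limit by Definition 3,
$$|\mathcal SG_t(0)-\mathcal SF(0)|\le\delta\,\ell_t\Big(\|F\|+\frac{\|H\|}{\gamma t}\Big).$$
As $t\to0$ we have $G_t\rightharpoonup G$, so $|\mathcal SG(0)-\mathcal SF(0)|\le\delta(1+\eta)\|H\|/\gamma$. Letting $\eta\to0$ proves (6).

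The condition $F(0)=G(0)$ was used only to invoke Definition 3. The same argument therefore proves Corollary 2, since $1/c_*=\cos^2(\pi/8)$. □

### C.2 The Best Rate of Oscillation

**Lemma C.1** (Median inequality). *Let $P$ be a complex random variable on an atomless probability space. Suppose $|P|\le1$ and $2\mathbb E|P|\le1+|\mathbb EP|^2+\epsilon$ for some $\epsilon\ge0$. If $\mu$ is a median of $2\operatorname{Re}P$, then*
$$\mathbb E|2\operatorname{Re}P-\mu|\le c_*+2\sqrt\epsilon.$$

*Proof.* Split the space into events $\Omega_1,\Omega_2$ of probability $1/2$, with $2\operatorname{Re}P\ge\mu$ on the first and $2\operatorname{Re}P\le\mu$ on the second. Put $m_i=\mathbb E[P\mathbf 1_{\Omega_i}]$ and $m=|m_1|+|m_2|$. The expectation to be bounded is $2\operatorname{Re}(m_1-m_2)$.

We have $|m_i|\le1/2$, and the hypothesis gives $|m_1+m_2|^2\ge2m-1-\epsilon$. By the parallelogram law,
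$$|m_1-m_2|^2\le2(\tfrac12-|m_1|)^2+2(\tfrac12-|m_2|)^2+\epsilon\le2(1-m)^2+\epsilon.$$
Also $|m_1-m_2|\le m$. The claim follows from $\min\{m,\sqrt2(1-m)\}\le2-\sqrt2$. □

**Lemma C.2** (Nearly affine fields). *Let $k$ be a smooth probability density supported in $B_2$, let $U$ be a unit field, and let $M$ be a matrix with $|M|\le1$. Put $\rho(z)=U(z)-Mz$ and $\beta=\sup_{B_2}|\rho|$. Then some $\kappa\in[-4,4]$ satisfies*
$$\|\operatorname{div}(k\rho)-\kappa k\|_1\le c_*+C\sqrt\beta,$$
*where $C$ depends only on an upper bound for $\|\nabla k\|_1$. If $\operatorname{div}\rho=0$, the term $c_*$ can be omitted.*

*Proof.* We have $\beta\le4$ and $\|\rho\cdot\nabla k\|_1\le C\beta$. This proves the last assertion, with $\kappa=0$.

In general, let $\mathbb E$ denote integration against $k$. Let $P,Q$ be the Wirtinger derivatives of $U$, and $P_0,Q_0$ those of $z\mapsto Mz$. Integration by parts and (A.1) give
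$$|\mathbb EQ-Q_0|\le C\beta,\qquad\big|\mathbb E|P-P_0|^2-\mathbb E|Q-Q_0|^2\big|=|\mathbb E\det D\rho|\le C\beta.$$
Therefore
$$\mathbb E|P|^2-|\mathbb EP|^2\le\mathbb E|P-P_0|^2\le\mathbb E|Q|^2+C\beta\le\mathbb E(1-|P|)^2+C\beta.$$
This is the hypothesis of Lemma C.1 with $\epsilon=C\beta$. Take $\kappa=\mu-\operatorname{tr}M$, so that
$$\operatorname{div}(k\rho)-\kappa k=\rho\cdot\nabla k+k\,(2\operatorname{Re}P-\mu).\qquad\square$$

### C.3 Affine Approximation at Most Scales

Fix a smooth probability density $\varphi$ supported in $B_1$, and put $\epsilon_j=2^{-j}$. For a unit field $u$, define
$$M_j(y)=\int\varphi(z)Du(y+\epsilon_jz)\,dz,\qquad\rho_{j,y}(z)=\frac{u(y+\epsilon_jz)-u(y)}{\epsilon_j}-M_j(y)z,$$
and $\beta_j(y)=\sup_{B_2}|\rho_{j,y}|$. If $u$ is divergence-free, so is $\rho_{j,y}$.

**Lemma C.3** (Dorronsoro-type estimate). *Uniformly over unit fields, $\sum_{j\ge1}\int_{B_1}\beta_j^4\,dy\le C$.*

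*Proof.* The map $\rho_{j,y}$ is 2-Lipschitz and $\beta_j\le4$. Hence $|\rho_{j,y}|\ge\beta_j/2$ on a subset of $B_2$ of area at least $c\beta_j^2$, and so $\beta_j(y)^4\le C\int_{B_2}|\rho_{j,y}|^2\,dz$.

Only values of $u$ on $B_2$ enter these integrals. After multiplying by a fixed cutoff, we may assume that $u$ has compact support and $\|Du\|_2\le C$. The Fourier transform of $y\mapsto\rho_{j,y}(z)$ is
$$\epsilon_j^{-1}\big(e^{\mathrm i\epsilon_jz\cdot\xi}-1-\mathrm i\epsilon_j(z\cdot\xi)\,\hat\varphi(-\epsilon_j\xi)\big)\hat u(\xi).$$
For $|z|\le2$, its modulus is at most $C|\xi||\hat u(\xi)|\min\{\epsilon_j|\xi|,(\epsilon_j|\xi|)^{-1}\}$. The squares of these minima have a bounded sum over $j$. Plancherel's theorem completes the proof. □

### C.4 The Extremal Networks

**Step 1: affine filter responses.** Let $\Theta$ be a closed box centered at $(0,I)$ in $\mathbb R^2\times\mathbb R^{2\times2}$. Take it small enough that $|y|<1$ and $|A|,|A^{-1}|\le2$ for all $\vartheta=(y,A)\in\Theta$. Fix a smooth $\omega$ supported in its interior, with $\int\omega^2=1$. Constants $C$ below depend only on $\varphi$, $\Theta$, and $\omega$.

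For $1\le j\le J$, put
$$c_j(\vartheta)=\int\varphi(z)\,h(y+\epsilon_jAz)\,dz=\int k_{j,\vartheta}\,h.$$
Each $k_{j,\vartheta}$ is a smooth probability density supported in $B_2$.

Let $\dot h=-u\cdot\nabla h$ for a unit field $u$. The vector field $X_j(y,A)=(u(y),M_j(y)A)$ on $\Theta$ satisfies $|X_j|\le C$ and $|\operatorname{div}X_j|=|\operatorname{div}u+2\operatorname{tr}M_j|\le6$. With $k_A=\varphi(A^{-1}\cdot)/\det A$, differentiation and integration by parts give
$$\dot c_j+X_jc_j=\int h(y+\epsilon_jz)\operatorname{div}(k_A\rho_{j,y})(z)\,dz.$$
By Lemma C.2,
$$|\dot c_j+X_jc_j|\le4|c_j|+\big(c_*+C\sqrt{\beta_j(y)}\big)\|h\|. \tag{C.1}$$

**Step 2: a finite filter bank.** The map $\vartheta\mapsto k_{j,\vartheta}$ is smooth into $W^{1,1}$. Its Bernstein polynomials $\tilde k_{j,\vartheta}$ on $\Theta$ converge to it uniformly, together with their first derivatives. Each is a convex combination of finitely many fixed kernels $k_{j,\vartheta_i}$.

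Put $\tilde c_j=\int\tilde k_{j,\vartheta}h$. Then $|\tilde c_j|\le\|h\|$ and $\dot{\tilde c}_j=\int h\operatorname{div}(\tilde k_{j,\vartheta}u)$, with $|u|\le2$ on $B_2$. Given $J$ and $\eta>0$, a sufficiently high degree therefore makes (C.1) hold for $\tilde c_j$ with $c_*+\eta$ in place of $c_*$, uniformly in $h$ and $u$.

**Step 3: pooling.** Define
$$s_1(h)=\frac1J\sum_{j=1}^J\int_\Theta\omega^2|\tilde c_j|\,d\vartheta.$$
This is a seminorm of finitely many filter responses, and $s_1(h)\le\|h\|$. Since $\operatorname{sgn}(\tilde c_j)X_j\tilde c_j=X_j|\tilde c_j|$ almost everywhere, at almost every time
$$\dot s_1=\frac1J\sum_j\int_\Theta\Big[\omega^2\operatorname{sgn}(\tilde c_j)\big(\dot{\tilde c}_j+X_j\tilde c_j\big)+|\tilde c_j|\operatorname{div}(\omega^2X_j)\Big]d\vartheta.$$
We have $|\operatorname{div}(\omega^2X_j)|\le C|\omega|$, so Cauchy–Schwarz bounds the contribution of the second term by $C(s_1\|h\|)^{1/2}$. The term $4|\tilde c_j|$ from (C.1) obeys the same bound. By Hölder's inequality and Lemma C.3,
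$$\frac1J\sum_j\int\omega^2\sqrt{\beta_j}\le CJ^{-1/8}.$$
Thus
$$|\dot s_1|\le(c_*+\eta+CJ^{-1/8})\|h\|+C(s_1\|h\|)^{1/2}. \tag{C.2}$$

**Step 4: gating.** Let $e=(5,0)$ and $0<\tau<1$. Put
$$s_2(h)=\tau\Big|\int\varphi(z)h(e+z)\,dz\Big|,\qquad s=\min\{s_1,s_2\},\qquad\mathcal Sf(x)=s(f(x+\cdot)).$$
This operator has the required form. Moreover, $s_2\le\tau\|h\|$ and $|\dot s_2|\le C\tau\|h\|$.

At almost every time, $\dot s$ is the derivative of a term attaining the minimum. If that term is $s_1$, then $s_1\le\tau\|h\|$. So (C.2) and Lemma A.3 give
$$\delta_{\rm all}(\mathcal S)\le c_*+\eta+CJ^{-1/8}+C\sqrt\tau.$$
By the last assertion of Lemma C.2, the same bound without $c_*$ holds for $\delta_{\rm area}(\mathcal S)$. Choose $J$ large and $\eta,\tau$ small.

Finally, $s$ is 1-Lipschitz, so $\iota(\mathcal S)\le1$. Take $f\in\mathcal D_1$ equal to 1 on $e+B_1$ and to 0 on $B_3$. Take $H_n\in\mathcal D_1$ supported in $B_3\setminus\{0\}$, with $0\le H_n\le1$ and $H_n\to1$ almost everywhere on $B_2$. Then $s(f)=0$ and $s(f+\tau H_n)\to\tau$. Hence $\iota(\mathcal S)=1$. □

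## Appendix D: Proof of Theorem 3

(i) Apply Lemma A.1 to $u(y)=y$ with $L=r_1$, and run the flow for time $\Lambda$. The resulting map $g$ fixes the origin and sends $B_{r_0}$ onto $B_{r_1}$. Thus $g\cdot F$ vanishes on $B_{r_1}$, and $\mathcal S(g\cdot F)(0)=\mathcal S0(0)$. The length is at most $(1+\eta)\Lambda$, so (1) gives (8) as $\eta\to0$.

(ii) Here $s(h)=\|\phi h\|_p/\|\phi\|_p$, which is 1-Lipschitz. Comparing $h=0$ with functions bounded by 1 that vanish at the origin and tend to 1 almost everywhere gives $\iota(\mathcal P_p)=1$.

For a unit field $u$, integration by parts gives
$$\frac d{dt}\|\phi h\|_p^p=\int|h|^p\big(\phi^p\operatorname{div}u+p\,\phi^{p-1}u\cdot\nabla\phi\big).$$
We have $|\operatorname{div}u|\le2$, $|u\cdot\nabla\phi|\le\Lambda^{-1}\mathbf 1_{B_{r_1}}$, and $\|\phi\|_p\ge(\pi r_0^2)^{1/p}$. At times when $s>0$, Hölder's inequality yields
$$|\dot s|\le\frac2p\,s+\frac{\|h\,u\cdot\nabla\phi\|_p}{\|\phi\|_p}\le\Big(\frac2p+\frac{e^{2\Lambda/p}}\Lambda\Big)\|h\|.$$
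On the set of times where $s=0$, the derivative vanishes almost everywhere. Lemma A.3 now gives the defect bound.

The supremum of $s(f)$ over $\|f\|\le1$ vanishing on $B_{r_0}$ equals $\|\phi\mathbf 1_{|y|>r_0}\|_p/\|\phi\|_p$. Both norms tend to 1 as $p\to\infty$. Since $\limsup_p\delta_{\rm all}(\mathcal P_p)\le1/\Lambda$, no smaller factor can replace $\Lambda$ in (8). □
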